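# Density-Free Consistency of Sequential Orthogonal Series Estimates: Exact Conditions for Regular Truncation Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive orthogonal series estimate of a density is known to be consistent, under growth conditions, at points where the expansion of the density converges. We determine when convergence of the expansion can be dispensed with. Let the truncation sequence $N(n)$ be nondecreasing and take the value $m$ exactly $w_m$ times, with $w_m$ almost increasing. Then the trigonometric estimate is strongly consistent almost everywhere, for every density, if and only if $N(n)\log\log n/n\to0$ and the sequence $w_m/(w_0+\dots+w_m)$ belongs to weak $\ell^1$. Exact conditions are also found for weak consistency, for the Haar system and, when $w_m$ is nondecreasing, for the Legendre system. Sufficient conditions are given for arbitrary truncation sequences, and the results are applied to pattern classification.**

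## I. Introduction

Suppose that $X_1,X_2,\dots$ are independent and have a density $f$ on a set $A$ of real numbers. Let $g_0,g_1,\dots$ be a complete orthonormal system on $A$ with $|g_j|\le G_j$, and write

$$K_m(x,y)=\sum_{j\le m}g_j(x)g_j(y),\qquad S_mf(x)=\int_AK_m(x,y)f(y)\,dy,\qquad \Gamma_m=\sum_{j\le m}G_j^2 .$$

Given nonnegative integers $N(n)\to\infty$, Rutkowski [14] introduced the estimate

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_{N(i)}(x,X_i),\tag{1}$$

which can be updated one observation at a time. He showed that it is consistent in mean square, or with probability one, if respectively

$$H_n:=\sum_{i\le n}\Gamma_{N(i)}^2=o(n^2),\qquad\text{or}\qquad \sum_n\Gamma_{N(n)}^2/n^2<\infty,\tag{2}$$

at each point where

$$S_{N(n)}f(x)\to f(x).\tag{3}$$

For the Haar system (3) holds almost everywhere (a.e.) for every $f$. This gave him a result free of assumptions on the density for $N(n)$ of order $n^t$, $t<1/4$.

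For the trigonometric system (3) is a real restriction, because the Fourier series of a density may diverge a.e. [10]. Later work on series estimates, such as [9], also relies on pointwise convergence of the expansion; see [4, ch. 12] for a general account. The known conditions for a.e. convergence, including the recently announced $f\in L\log L$ [13], cannot cover all densities.

We call (1) *weakly (strongly) density-free consistent* if, for every density $f$, $\hat f_n(x)\to f(x)$ in probability (with probability one) at almost every $x$. Our aim is to find the sequences $N$ with this property. Put

$$w_m=\#\{i:N(i)=m\},\qquad W_m=w_0+\dots+w_m .$$

We call $N$ *regular* if it is nondecreasing and there are $\kappa,m_0$ such that $0<w_m\le\kappa w_{m'}$ whenever $m_0\le m\le m'$. For example, let $\varphi(n)=o(n)$ be increasing, unbounded and eventually concave. Then $\lfloor\varphi(n)\rfloor$ is regular, since $w_m$ is within one of $\varphi^{-1}(m+1)-\varphi^{-1}(m)$, which eventually increases to infinity.

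The main result is Theorem 3. For regular $N$, the trigonometric estimate is strongly density-free consistent if and only if $N(n)\log\log n/n\to0$ and

$$\sup_{L\ge1}\ \frac1L\,\#\{m:\ w_m/W_m>1/L\}<\infty .\tag{4}$$

The iterated logarithm is familiar from kernel estimates [2], [3]. The new feature is (4), which governs the mean

$$T_nf=E\hat f_n=\frac1n\sum_{i=1}^nS_{N(i)}f .\tag{5}$$

For nondecreasing $w_m$, summation by parts and the Fejér–Lebesgue theorem give $T_nf\to f$ a.e. when $w_m/W_m=O(1/m)$. Condition (4) asks this only of the decreasing rearrangement of $w_m/W_m$, and is strictly weaker.

The closest results on such means are Tandori's divergence theorem for de la Vallée Poussin means [17] and Gát's theorems for strictly increasing $N$: convergence for lacunary sequences [5] and a divergent example [6]. See [7] for a recent account. Theorem 2 below gives a sufficient condition for arbitrary $N$ and a necessary one for nondecreasing $N$, and the two coincide for regular $N$. Its proof combines the variation norm Carleson theorem [12] with the multi-frequency Calderón–Zygmund method of [11]. A scale-dependent form of that method appears in [1].

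Throughout, $C$ and $c$ denote positive constants that may change from line to line.

## II. Estimates for General Systems

We begin with an elementary sharpening of (2) and (3).

*Theorem 1:* Let $N$ and $f$ be arbitrary.

a) At every $x$, $\operatorname{var}\hat f_n(x)\to0$ if $H_n=O(n^2)$. At every $x$, $\hat f_n(x)-T_nf(x)\to0$ with probability one if $\sum_k\exp(-\varepsilon4^k/H_{2^k})<\infty$ for all $\varepsilon>0$.

b) Both conclusions hold at almost every $x$ if $\sum_n\Gamma_{N(n)}/n^2<\infty$.

Where these conclusions hold, consistency at $x$ is equivalent to $T_nf(x)\to f(x)$.

*Proof:* Let $Z_i=K_{N(i)}(x,X_i)$. We have $|K_m|\le\Gamma_m$ and $\int K_m^2(x,y)\,dy\le\Gamma_m$. Hence, for every $R$,

$$\operatorname{var}\hat f_n(x)\le Rn^{-3/2}H_n^{1/2}+n^{-2}H_n\int_{f>R}f .$$

Let $n\to\infty$ and then $R\to\infty$. The second claim in a) follows from Hoeffding's maximal inequality on the ranges $n\le2^k$ and the Borel–Cantelli lemma.

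For b), $\int EZ_n^2\,dx\le\Gamma_{N(n)}$, so $\sum EZ_n^2/n^2<\infty$ for almost every $x$. Apply Kronecker's lemma and Kolmogorov's strong law. ∎

The two conditions in (2) imply the corresponding conditions in a), and either of them implies the one in b). Also, (3) implies $T_nf(x)\to f(x)$. Thus Theorem 1 contains the consistency theorem of [14].

## III. Means of Fourier Sums

In this section $A=[0,1)$ is the circle and $|t|$ is the distance to the nearest integer. The sine and cosine of frequency $m$ enter the estimate together, so $S_m$ is convolution with

$$D_m(t)=\frac{\sin(2m+1)\pi t}{\sin\pi t}.$$

For integers $L\ge1$, $r\ge0$ and a set $J$ of integers, define

$$J_{L,r}=\{rL,\dots,(r+1)L-1\},\qquad \mu(J)=\sum_{i:\,N(i)\in J}\frac1i .$$

*Theorem 2:* a) Let $N(n)\to\infty$ be any sequence such that, for some $1\le p<2$,

$$B:=\sup_L\sum_{r}\min\{1,\mu(J_{L,r})\}^p<\infty .\tag{6}$$

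Then $T^*f=\sup_n|T_nf|$ is of weak type $(1,1)$, and $T_nf\to f$ a.e. for every integrable $f$.

b) Let $N$ be nondecreasing, and suppose that $T^*f<\infty$ a.e. for every density $f$. Then

$$\sup_L\#\{r:\mu(J_{L,r})\ge\varepsilon\}<\infty\qquad\text{for every }\varepsilon>0.\tag{7}$$

*Proof of a):* Fix $q\in(p,2)$ and let $q'=q/(q-1)>2$. By [12, Theorem 1.1], the variation

$$\mathcal Vu=\sup_{m_1<m_2<\cdots}\Big(\sum_l|S_{m_{l+1}}u-S_{m_l}u|^{q'}\Big)^{1/q'}$$

satisfies $\|\mathcal Vu\|_2\le C\|u\|_2$. In particular $T^*$ is bounded on $L^2$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator and put $\Phi_L(t)=L(1+L|t|)^{-2}$. Then $\Phi_L*\Phi_L\le C\Phi_L$. By a *tent* we mean a multiplier $(1-|j-sL|/L)_+$, $j\in\mathbb Z$, where $s$ is an integer. Its kernel is a modulated Fejér kernel and is bounded in modulus by $C\Phi_L$. At most four tents are needed to obtain a sum equal to one on $\pm[rL,(r+1)L]$.

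Since $T_nf\to f$ for trigonometric polynomials, it suffices to prove

$$|\{T^*f>3\alpha\}|\le C\|f\|_1/\alpha\tag{8}$$

for dyadic step functions $f$ and $\alpha>\|f\|_1$.

*Step 1: Decomposition.* Let $I$ run over the finitely many maximal dyadic intervals on which the average of $|f|$ exceeds $\alpha$. Put $L_I=1/|I|$, $b_I=f1_I$ and $f_0=f-\sum b_I$. Then

$$\|b_I\|_1\le2\alpha|I|,\qquad\sum|I|\le\|f\|_1/\alpha,\qquad\|f_0\|_2^2\le\alpha\|f\|_1 .$$

For $G\ge0$ we have $\sup_I\Phi_{L_I}*G\le C\inf_I\mathcal MG$. Therefore

$$\sum_I\int|b_I|\,(\Phi_{L_I}*G)\le C\alpha\int_{\cup I}\mathcal MG\le C(\alpha\|f\|_1)^{1/2}\|G\|_2 .\tag{9}$$

Call $J_{L,r}$ *heavy* if $\mu(J_{L,r})\ge1$, and *light* otherwise. For each $L$ there are at most $B$ heavy intervals. Let $\chi_L$ be the sum of the distinct tents centered at $\pm rL$ and $\pm(r+1)L$ for heavy $J_{L,r}$, and let $Q_L$ be the operator with multiplier $\chi_L$. Its kernel is bounded by $C\Phi_L$. Set

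$$h=\sum_IQ_{L_I}b_I,\qquad c_I=b_I-Q_{L_I}b_I .$$

By (9) and duality, $\|h\|_2^2\le C\alpha\|f\|_1$. Hence

$$|\{T^*(f_0+h)>\alpha\}|\le C\|f\|_1/\alpha .$$

Since $\Phi_L*\Phi_L\le C\Phi_L$, inequality (9) also holds with $c_I$ in place of $b_I$.

It remains to treat $\sum c_I$. For $J=J_{L,r}$ let $V_J=L^{-1}\sum_{m\in J}S_m$. Let $J(i,I)$ be the interval $J_{L_I,r}$ that contains $N(i)$, and write

$$S_{N(i)}=V_{J(i,I)}+R_{i,I}.$$

*Step 2: The terms $V_J$.* The multiplier $v$ of $V_J$ equals one for $|j|\le rL$, vanishes for $|j|\ge(r+1)L$, and is linear in between. Both $v$ and $\chi_L$ have first differences at most $1/L$, total variation at most $C$, and second differences of absolute sum at most $C/L$. So the second differences of $v(1-\chi_L)$ have absolute sum at most $C/L$. Summing by parts twice bounds its kernel by $C/(L|t|^2)$.

Consequently, for $x$ outside $\Omega=\bigcup3I$ and for all $i$,

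$$\sum_I|V_{J(i,I)}c_I(x)|\le\Psi(x):=C\sum_I\frac{|I|\,\|b_I\|_1}{\operatorname{dist}(x,I)^2}.$$

Here $\int_{\Omega^c}\Psi\le C\|f\|_1$ and $|\Omega|\le3\|f\|_1/\alpha$. These terms therefore obey the required bound.

*Step 3: The remainders.* Put $z_i=\sum_IR_{i,I}c_I$. Inequality (8) will follow from

$$\Big\|\sup_n\Big|\frac1n\sum_{i\le n}z_i\Big|\Big\|_2\le C(\alpha\|f\|_1)^{1/2}.\tag{10}$$

Let $J(i,I)=J=J_{L,r}$. The multiplier of $R_{i,I}$ is real and is supported in $\pm[rL,(r+1)L]$. If $J$ is heavy, then $\chi_L=1$ on this set, so $R_{i,I}c_I=0$. In all cases

$$|R_{i,I}u|\le o_J(u):=\max_{m,m'\in J}|S_mu-S_{m'}u| .$$

Since $R_{i,I}u$ is reproduced by a sum of at most four tents, we also have

$$|R_{i,I}u|\le C\,\Phi_L*o_J(u).\tag{11}$$

For $k\ge d\ge0$, cut the integers of $[2^k,2^{k+1})$ into $2^d$ consecutive blocks $\beta$ of equal size, and put $k(\beta)=k$. Let $\mathcal B_d$ consist of these blocks for all $k\ge d$. The members of $\mathcal B_d$ are disjoint. Define

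$$z_\beta=2^{-k(\beta)}\sum_{i\in\beta}z_i .$$

If $2^k\le n<2^{k+1}$, then $[2^k,n]$ is a disjoint union of blocks, at most one from each $\mathcal B_d$. The earlier ranges $[2^{k'},2^{k'+1})$ belong to $\mathcal B_0$. Hence

$$\sup_n\Big|\frac1n\sum_{i\le n}z_i\Big|\le2\sum_{d\ge0}\Big(\sum_{\beta\in\mathcal B_d}|z_\beta|^2\Big)^{1/2}.\tag{12}$$

Fix $d$. Take finitely many functions $u_\beta$, $\beta\in\mathcal B_d$, with $\sum\|u_\beta\|_2^2\le1$. The function $G=(\sum_\beta(\mathcal Vu_\beta)^2)^{1/2}$ satisfies $\|G\|_2\le C$. Let

$$\nu(\beta,J)=2^{-k(\beta)}\#\{i\in\beta:N(i)\in J\}.$$

Then $\nu(\beta,J)\le2^{-d}$ and $\sum_\beta\nu(\beta,J)\le2\mu(J)$. Summing over the light intervals of any one length $L$, we get

$$\sum_{J}\sum_\beta\nu(\beta,J)^q\le2^{-d(q-p)}\sum_J(2\mu(J))^p\le4B\,2^{-d(q-p)} .$$

These intervals are disjoint, so $\sum_Jo_J(u_\beta)^{q'}\le(\mathcal Vu_\beta)^{q'}$. Hölder's inequality and $q'>2$ now give

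$$\sum_J\sum_\beta\nu(\beta,J)\,o_J(u_\beta)\le C2^{-d(q-p)/q}G .$$

The right side does not depend on $L$. Move each $R_{i,I}$ onto $u_\beta$, and use (11) and then (9) for $c_I$:

$$\Big|\sum_\beta\langle z_\beta,u_\beta\rangle\Big|\le C2^{-d(q-p)/q}\sum_I\int|c_I|\,(\Phi_{L_I}*G)\le C2^{-d(q-p)/q}(\alpha\|f\|_1)^{1/2}.$$

By duality this bounds the $L^2$ norm of the $d$th term in (12). Summation over $d$ proves (10). ∎

*Proof of b):* By linearity, $T^*f<\infty$ a.e. for all $f\in L^1$. Stein's theorem [15] states that a sequence of bounded translation invariant operators on $L^1$ of the circle with this property has a maximal operator of weak type $(1,1)$. Approximation by Fejér means extends the bound to probability measures $\sigma$:

$$|\{T^*\sigma>\alpha\}|\le C/\alpha .$$

Suppose that $\mu(J_{L,r})\ge\varepsilon$. The indices $i$ with $N(i)\in J_{L,r}$ form an interval $(a,b]$ with $a\le e^{-\varepsilon}b$. The average of $S_{N(i)}$ over this interval is $(bT_b-aT_a)/(b-a)$, and its kernel differs from $D_{rL}$ by at most $2L$. Thus

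$$|D_{rL}*\sigma|\le C_\varepsilon T^*\sigma+2L .$$

For any finite set $\Lambda$ of such $r$ and all large $M$, it follows that

$$\Big|\Big\{\max_{r\in\Lambda}D_{rL}*\sigma\ge\frac{L\log M}{\pi}\Big\}\Big|\le\frac{C}{L\log M},\tag{13}$$

where $C$ does not depend on $L,\Lambda,M$ or $\sigma$.

We show that (13) fails if $\Lambda$ is large enough. Put $\ell=1/(8ML)$. Choose independent points $y_j$, $0\le j<M$, uniformly in $[4j\ell,(4j+1)\ell]$, and let $\sigma$ give mass $1/M$ to each. The set

$$F=\bigcup_{0\le j<M}[(4j+2)\ell,(4j+3)\ell]$$

has measure $1/(8L)$. Fix $x\in F$. The distances $t_j=|x-y_j|$ are independent, and each is uniform on an interval of length $\ell$. Let

$$\theta_r=\big((rL+\tfrac12)t_j\big)_{j<M}\pmod 1 .$$

For a nonzero $\xi\in\mathbb Z^M$ and $r\ne r'$, integration in a coordinate with $\xi_j\neq0$ gives

$$\big|Ee^{2\pi i\xi\cdot(\theta_r-\theta_{r'})}\big|\le\frac1{\pi|r-r'|L\ell}\le\frac{3M}{|r-r'|}.$$

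Therefore

$$E\Big|\frac1{\#\Lambda}\sum_{r\in\Lambda}e^{2\pi i\xi\cdot\theta_r}\Big|^2\le\frac{1+6M(1+\log\#\Lambda)}{\#\Lambda}.\tag{14}$$

Take a real trigonometric polynomial $\psi$ in $M$ variables that has positive mean and is nonpositive outside the box

$$\{\theta:\sin2\pi\theta^{(j)}\ge\tfrac12\text{ for all }j\}.$$

By (14), once $\#\Lambda$ exceeds a number depending only on $M$, we have $\sum_{r\in\Lambda}\psi(\theta_r)>0$ with probability at least $1/2$. In that event some $\theta_r$ lies in the box. If $x$ is in the $j_0$th component of $F$, then $t_j\le4(|j-j_0|+1)\ell$, and for this $r$

$$D_{rL}*\sigma(x)\ge\frac1{2\pi M}\sum_j\frac1{t_j}\ge\frac{\log M}{8\pi M\ell}=\frac{L\log M}\pi .$$

By Fubini's theorem, some $\sigma$ makes the left side of (13) at least $1/(16L)$. This is impossible for a large fixed $M$. Hence $\#\Lambda$ is bounded independently of $L$. ∎

## IV. Density-Free Consistency

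Write $\lambda_m=W_m/w_m$. We first record what regularity provides.

*Lemma:* Let $N$ be regular.

a) For all large $n\le n'$, $n/N(n)\le Cn'/N(n')$. In particular $N(n)\le Cn$ and $N(2n)\le CN(n)$ for large $n$.

b) Conditions (4) and (7) are equivalent, and they imply (6) for every $p>1$.

*Proof:* a) For large $m$ we have $W_m\le Cmw_m$. Hence, for $m'\ge m$,

$$W_{m'}\ge W_m+(m'-m)w_m/\kappa\ge cW_mm'/m .$$

If $N(n)=m<m'=N(n')$, then $n'>W_{m'-1}\ge cnm'/(2m)$. The case $m=m'$ is trivial.

b) Assume (7). Let $m\ge m_0$ and $\lambda_m<L$. Then $W_{m+L}\ge(1+1/\kappa)W_m$, so

$$\mu(\{m+1,\dots,m+L\})\ge1-W_m/W_{m+L}\ge1/(\kappa+1).$$

If $m\in J_{L,r}$, one of $J_{L,r}$ and $J_{L,r+1}$ thus has $\mu$-measure at least $1/(2\kappa+2)$. By (7), all such $m$ lie in a bounded number of intervals of length $L$. This is (4).

Now assume (4). Let $rL>m_0$ and $\mu(J_{L,r})\ge\delta$, where $0<\delta\le1$, and put $m=\max J_{L,r}$. Since $\delta\le\log(W_m/W_{m-L})$,

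$$\delta W_m/2\le W_m-W_{m-L}\le\kappa Lw_m .$$

Thus $\lambda_m\le2\kappa L/\delta$. Regularity gives $\lambda_{m+s}\le\kappa(\lambda_m+s)$, so $\lambda_m,\dots,\lambda_{m+L-1}$ are all at most $3\kappa^2L/\delta$. Different $r$ give disjoint sets of indices. By (4), the number of $r$ with $\mu(J_{L,r})\ge\delta$ is at most $C/\delta$, uniformly in $L$. This yields both (7) and (6) for $p>1$. ∎

Consider the growth conditions

$$N(n)/n\to0,\tag{15}$$

$$N(n)\log\log n/n\to0.\tag{16}$$

*Theorem 3:* Let $N$ be regular.

a) The trigonometric estimate is weakly density-free consistent if and only if (15) and (4) hold. It is strongly density-free consistent if and only if (16) and (4) hold.

b) Suppose also that $w_m$ is eventually nondecreasing. The Legendre estimate on $[-1,1]$ is weakly (strongly) density-free consistent if and only if (15) (respectively (16)), (4) and the following condition all hold:

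$$w_m/W_m=O(m^{-1/2}).\tag{17}$$

c) The Haar estimate is weakly (strongly) density-free consistent if and only if (15) (respectively (16)) holds.

Without regularity, (6) together with (15) (respectively (16)) remains sufficient in a).

*Proof:* *Step 1: Kernels.* For each of the three systems and almost every $x$,

$$K_m^2(x,y)\le C_xm\,(\Phi_m(x-y)+1),\qquad K_m(x,x)\ge c_xm .\tag{18}$$

The first bound holds for $m\ge1$ and the second for large $m$. Off the circle, $\Phi_m$ is defined with the ordinary distance.

For the Dirichlet kernel (18) is immediate. The Haar kernel is $|I|^{-1}1_I(y)$ for a dyadic interval $I\ni x$ with length of order $1/m$.

For the Legendre system, $g_j=(j+\frac12)^{1/2}P_j$ and $\|g_j\|_\infty=(j+\frac12)^{1/2}$. Uniformly on compact subsets of $(0,\pi)$ [16, Theorem 8.21.2],

$$g_j(\cos\theta)=\Big(\frac2{\pi\sin\theta}\Big)^{1/2}\cos\big((j+\tfrac12)\theta-\tfrac\pi4\big)+o(1).\tag{19}$$

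This gives the lower bound. Together with the Christoffel–Darboux formula, it gives $|K_m(x,y)|\le C_x\min(m,|x-y|^{-1})$ when $|x-y|\le(1-|x|)/2$, and $|K_m(x,y)|\le C_xm^{1/2}$ otherwise.

*Step 2: Sufficiency of the growth conditions.* Fix $x$ satisfying (18) with $\mathcal Mf(x)<\infty$. Let $Z_i=K_{N(i)}(x,X_i)$ and $N^*(n)=1+\max_{i\le n}N(i)$. For $i\le n$, both $|Z_i|$ and $EZ_i^2$ are at most $CN^*(n)$. So (15) implies $\operatorname{var}\hat f_n(x)\to0$. Bernstein's maximal inequality gives

$$P\Big\{\max_{n\le2^k}\Big|\sum_{i\le n}(Z_i-EZ_i)\Big|>\varepsilon2^k\Big\}\le2\exp\big(-c_\varepsilon2^k/N^*(2^k)\big).$$

Under (16) this is summable in $k$, so $\hat f_n(x)-T_nf(x)\to0$ with probability one. Regularity has not been used here. With Theorem 2a), this proves the last sentence of the theorem.

*Step 3: Necessity of the growth conditions.* Take the uniform density. Since $g_0$ is constant,

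$$EZ_i=|A|^{-1},\qquad\operatorname{var}Z_i=|A|^{-1}K_{N(i)}(x,x)-|A|^{-2}.$$

Put $U_n=\sum_{n<i\le2n}(Z_i-EZ_i)$ and $s_n^2=EU_n^2$. By (18) and the lemma, $s_n^2$ is of exact order $nN(n)$, the summands are bounded by $CN(n)$, and $EU_n^4\le Cs_n^4$. The Paley–Zygmund inequality gives $P\{|U_n|\ge s_n/2\}\ge c$. Weak consistency at $x$ implies $U_n/n\to0$ in probability. Hence $s_n/n\to0$, which is (15).

Strong consistency implies in addition that $U_{2^k}/2^k\to0$ with probability one. These variables are independent, so

$$\sum_kP\{U_{2^k}>\varepsilon2^k\}<\infty\qquad\text{for every }\varepsilon>0 .$$

We use Kolmogorov's lower exponential bound [18, Lemma 8.1]. A sum of independent centered variables bounded by $b$, with total variance $s^2$, exceeds $t$ with probability at least $\exp(-t^2/s^2)$, provided that $t/s$ is large enough and $tb/s^2$ is small enough. By (15), it applies to $U_n$ with $t=\varepsilon n$, for small $\varepsilon$ and large $n$.

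Thus $\gamma_k=2^k/N(2^k)$ satisfies $\sum_k\exp(-\eta\gamma_k)<\infty$ for every $\eta>0$. By the lemma, $\gamma_j\le C\gamma_k$ for large $j\le k$. Hence $k\exp(-C\eta\gamma_k)$ is bounded for every $\eta>0$. So $\gamma_k/\log k\to\infty$, and (16) follows.

It now remains only to decide when $T_nf\to f$ a.e. for all $f\in L^1$. For the Haar system this always holds, by Lebesgue's differentiation theorem. For the trigonometric system it is equivalent to (4), by Theorem 2 and the lemma. This proves a) and c).

*Step 4: Legendre means, sufficiency.* We use the equiconvergence theorem [16, Theorem 9.1.2]. Suppose that $f(x)(1-x^2)^{-1/4}$ is integrable and $0<\theta<\pi$. Then $(\sin\theta)^{1/2}S_mf(\cos\theta)$ differs by $o(1)$ from the $m$th sum of the cosine series of $(\sin\theta)^{1/2}f(\cos\theta)$.

Assume (4) and (17), and fix a small $\delta>0$. Split $f$ into its parts on $|y|\le\cos\delta$ and on $|y|>\cos\delta$. The means of the first part converge to it a.e., by equiconvergence and the trigonometric case.

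For the second part, let $x=\cos\theta$ with $|x|\le\cos2\delta$, and let $y=\cos\theta'$ with $|y|>\cos\delta$. The product formula for Legendre polynomials gives

$$K_m(x,y)=\frac1\pi\int_0^\pi K_m(z,1)\,d\omega,\qquad z=\cos\theta\cos\theta'+\sin\theta\sin\theta'\cos\omega ,$$

and here $|z|\le\cos\delta$. Since

$$K_m(z,1)=\frac{(m+1)(P_m(z)-P_{m+1}(z))}{2(1-z)},$$

we obtain from (19)

$$\sum_{m\le k}K_m(z,1)=\frac{\sum_{m\le k}P_m(z)-(k+1)P_{k+1}(z)}{2(1-z)}=O(k^{1/2}).$$

Summation by parts and the monotonicity of $w_m$ bound the kernel of $T_{W_k}$ at $(x,y)$ by $Ck^{1/2}w_k/W_k$. By (17) this is at most $C$. For $W_{k-1}<n\le W_k$, the operator $T_n$ is a convex combination of $T_{W_{k-1}}$ and $T_{W_k}$, so the same bound holds for all large $n$.

For bounded functions supported in $|y|>\cos\delta$, the means tend to zero at $x$ by equiconvergence and Riemann localization. The kernel bound extends this to integrable functions with the same support. Letting $\delta\to0$ proves sufficiency.

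*Step 5: Legendre means, necessity.* Suppose that the Legendre means converge a.e. for all $f\in L^1$. By equiconvergence and localization, the trigonometric means of period $2\pi$ converge a.e. for every integrable function supported in $[\pi/4,3\pi/4]$. Every integrable periodic function is a finite sum of translates of such functions. Theorem 2b) and the lemma therefore give (4).

Next, let $a_m=\int fg_m$. The identity

$$w_mS_mf=W_mT_{W_m}f-W_{m-1}T_{W_{m-1}}f$$

shows that $S_mf(x)=O(\lambda_m)$ a.e. For large $m$, $\lambda_{m+1}\le\lambda_m+1\le2\lambda_m$. Hence $a_{m+1}g_{m+1}(x)=O(\lambda_m)$, uniformly on some compact set $F\subset(-1,1)$ of positive measure.

By (19) and the Riemann–Lebesgue lemma, $\liminf\int_Fg_m^2>0$. So $a_{m+1}=O(\lambda_m)$ for every $f\in L^1$. The uniform boundedness principle gives $\|g_{m+1}\|_\infty\le C\lambda_m$, which is (17). ∎

Three examples illustrate the conditions.

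1) If $N(n)=\lfloor n^t\rfloor$ with $0<t<1$, then $\lambda_m\sim tm$. The trigonometric and Haar estimates are strongly density-free consistent for all these $t$. The same holds for the Legendre estimate with $w_m=\lceil m^{1/t-1}\rceil$, for which $N(n)$ is again of order $n^t$.

2) If $N(n)=\lfloor\exp((\log n)^a)\rfloor$ with $0<a<1$, then $\lambda_m=o(m)$ and (4) fails. Although (2) holds, the trigonometric estimate is not even weakly density-free consistent. The truncation can thus grow too slowly.

3) Let $v_k=2^{3^k}$, $w_0=w_1=1$, and $w_m=v_k$ for $v_k\le m<v_{k+1}$. On this range, for $k\ge1$,

$$v_{k-1}/2\le\lambda_m-(m-v_k+1)\le v_{k-1}.$$

Let $k$ be the last index with $v_{k-1}<2L$. No later range contains an $m$ with $\lambda_m<L$. The ranges $k-1$ and $k$ contain at most $L$ such $m$ each, and fewer than $2L$ integers precede them. So (4) holds. Also $W_m\ge cm^{4/3}$, which gives (16). The trigonometric estimate is therefore strongly density-free consistent. Yet $w_m/W_m$ is of order $m^{-1/3}$ at $m=v_k$. The classical condition $w_m/W_m=O(1/m)$ fails, and so does (17).

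## V. Pattern Classification Procedures

Consider two classes with prior probabilities $p_1,p_2>0$ and densities $f_1,f_2$. The Bayes rule chooses class 1 when

$$\mathcal D(x)=p_1f_1(x)-p_2f_2(x)\ge0 .$$

Suppose that $n_k$ of $n$ independent labeled observations come from class $k$. The procedure of [14] replaces $p_k$ by $n_k/n$, and $f_k$ by the estimate (1) computed from those $n_k$ observations.

*Theorem 4:* a) In every case where Theorem 3 gives weak (strong) density-free consistency, the procedure is weakly (strongly) Bayes risk consistent for all class densities. In the strong case, at almost every $x$ with $\mathcal D(x)\ne0$, its decision eventually equals the Bayes decision with probability one.

b) For the trigonometric system, let $N$ be regular and satisfy (16) but not (4). Then there are $p_k,f_k$ and a set of positive probability on which $\mathcal D\ne0$ and at each point of which, with probability one, the decision differs from the Bayes decision infinitely often.

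*Proof:* Given the labels, the observations in each class are independent with density $f_k$. Moreover $n_k/n\to p_k$ with probability one.

a) The empirical decision function converges to $\mathcal D(x)$ at almost every $x$, in the stated mode. As in [8], the excess risk is the integral of $|\mathcal D|$ over the set where the two decisions differ. Apply Fubini's theorem and dominated convergence.

b) By Theorem 2b) and the lemma, some density $f$ has $T^*f=\infty$ on a set of positive measure. Take $f_1=(1+f)/2$ and $f_2=1$. By Step 2 of the preceding proof, at almost every $x$ and with probability one,

$$\hat f_2(x)\to1,\qquad\hat f_1(x)-\tfrac12\big(1+T_{n_1}f(x)\big)\to0 .$$

The count $n_1$ runs through all positive integers.

If $\inf_nT_nf=-\infty$ on a set of positive measure, take $p_1=3/4$. Then $\mathcal D>0$, but class 2 is chosen infinitely often on that set. Otherwise $\sup_nT_nf=+\infty$ on a set of positive measure on which $f$ is bounded. For small $p_1$ we have $\mathcal D<0$ there, but class 1 is chosen infinitely often. These sets have positive probability because $p_1f_1+p_2f_2\ge1/2$. ∎

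## VI. Concluding Remarks

The recursion in (1) also sums the orthogonal series. For the trigonometric system and regular truncation, Theorem 3 says exactly when this summation removes every assumption on the density. For the Legendre system, the growth of the polynomials at the endpoints adds condition (17).

For sequences that are not regular we have not obtained a characterization. In the nondecreasing case, the condition for a.e. convergence of the trigonometric means lies between (7) and (6). We do not know whether $p=2$ can be allowed in (6).
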